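\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Square-Root Law for the Fronthaul Cost of Inverting Large Symmetric Rayleigh MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative channel inversion suits distributed antenna arrays, but it is slow when there are as many users as antennas. We ask whether regularization, preconditioning or any other technique can remove this slowdown without centralizing the channel. Two panels each hold half of the columns of an $N\times N$ i.i.d.\ Rayleigh channel and run an arbitrary randomized protocol. For signal-to-noise ratio $\rho$ and $N\ge C\rho^5$, we prove that $\Theta(N\sqrt\rho)$ fronthaul bits are necessary and sufficient to precode a symbol vector with the same order of error as regularized zero-forcing. If the total traffic is at most $cN^2\rho^{-9/2}$ bits, then $\Theta(\sqrt\rho)$ rounds are also necessary and sufficient, and preprocessing within that budget lowers neither order. The same method shows that solving a two-party positive definite system of condition number $\kappa$ to relative error $\varepsilon$ takes $\Omega(N\sqrt\kappa\log(1/\varepsilon))$ bits when $N\ge C(\kappa/\varepsilon)^6$. The lower bounds assume nothing about the form of the messages.
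\end{abstract}

\section{Introduction}\label{secI}
\IEEEPARstart{A}{n} extra-large aperture array is built from panels, and each panel observes only its own part of the multiple-input multiple-output (MIMO) channel. To cancel interference among $N$ users, the panels must invert a matrix that none of them holds. They can pool the channel, which moves on the order of $N^2$ numbers over the fronthaul. Alternatively they can iterate, which moves on the order of $N$ numbers per step but takes many steps when the channel is ill-conditioned.

Wang, Ma and Tafazolli \cite{WMT} single out symmetric MIMO, with equal numbers of users and antennas, as a case in which classical preconditioners bring little benefit. They modify the Gram matrix by a symmetric rank-$1$ term, report up to $35\%$ fewer Schulz iterations before regularized zero-forcing (RZF) performance is reached, and ask what higher rank would give. Distributed computing is one of their motivations. Their work thus raises a question about all possible designs: \emph{how much can any method gain if the channel stays distributed?}

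This paper shows that, for large symmetric Rayleigh channels, the gain over a simple quantized iteration is at most a constant factor. Throughout, $c$ and $C$ denote small and large positive absolute constants, which may change from line to line, and $\rho$ is the signal-to-noise ratio (SNR). The contributions are as follows.

\subsubsection{A converse for all protocols}
Let two equal panels use $B$ bits and $R$ rounds after the symbols arrive. Suppose that $N\ge C\rho^5$ and that the total traffic, preprocessing included, is at most $cN^2\rho^{-9/2}$ bits. Then the mean squared error is at least of order
\begin{equation}\label{eq:intro}
\frac1{\min\{B/N,R\}+\ln\rho}+\frac1{\sqrt\rho}.
\end{equation}
The second term is the order of the centralized RZF error. Messages may be nonlinear functions of the local channel, and may be as short as one bit.

\subsubsection{A matching precoder}
An averaged extragradient iteration, with a constant number of bits per user per step, attains \eqref{eq:intro} within a constant factor whenever $\min\{B/N,R\}\ge\ln\rho$.

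\subsubsection{General linear systems}
For two-party positive definite systems with condition number $\kappa$, relative error $\varepsilon$ and $N\ge C(\kappa/\varepsilon)^6$, we prove a lower bound of $cN\sqrt\kappa\ln(1/\varepsilon)$ bits. To our knowledge, this is the first lower bound for unrestricted protocols that multiplies the dimension by a power of the condition number.

\section{System Model, Prior Art, and Problem Analysis}\label{secII}

\subsection{Distributed MIMO Precoding}
Let $N$ be even, and let $\m H=[\m H_1,\m H_2]\in\mathbb C^{N\times N}$ have i.i.d.\ $\cl{CN}(0,1/N)$ entries. Panel $p\in\{1,2\}$ knows the $N\times N/2$ block $\m H_p$. The symbol vector $\m s$ is independent of $\m H$, with $\|\m s\|=1$ and $\E\,\m s\m s^H=\m I/N$. A normalized block of i.i.d.\ QAM symbols is an example.

Panel $p$ produces its own half $\m x_p$ of the precoded vector $\m x$. The loss is
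\begin{equation}\label{eq:loss}
\cl L=\|\m H\m x-\m s\|^2+\|\m x\|^2/\rho .
\end{equation}
This is the mean squared error when $\m x$ is scaled to power $\rho$, the noise is $\cl{CN}(\m 0,\m I/N)$, and the users undo the scaling. RZF minimizes \eqref{eq:loss}, with value $\rho^{-1}\m s^H(\m A+\rho^{-1}\m I)^{-1}\m s$, where $\m A\triangleq\m H\m H^H$.

We use two standard facts. First, $\|\m H_p\|\le3$ except with probability $Ce^{-cN}$ \cite{Ver}. Second, for $\gamma>0$ and $g=N^{-1}\mathrm{Tr}(\m A+\gamma\m I)^{-1}$, Gaussian integration by parts gives $1-\gamma\E g=\gamma\E g^2$. Hence
\begin{equation}\label{eq:res}
\E\,\m s^H(\m A+\gamma\m I)^{-1}\m s=\E g\le\gamma^{-1/2}.
\end{equation}
In particular, the expected RZF loss is at most $\rho^{-1/2}$.

A \emph{protocol} has a setup phase, which precedes $\m s$, and an online phase, in which both panels know $\m s$. The transcript determines who sends the next bit and when a phase ends. Each bit and each output is an arbitrary measurable function of what the panel knows, including shared and private randomness. Local computation is free. A \emph{round} is a maximal run of bits from one panel. Bits and rounds are counted in the worst case.

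\subsection{Prior Art Analysis}
\subsubsection{Distributed arrays}
Iterative decentralized precoders are developed in \cite{Li}. The performance of truncated polynomial filters in large systems goes back to work such as \cite{HX}. Interconnection trade-offs for prescribed linear architectures are studied in \cite{WAX}. These results concern particular algorithms or architectures.

\subsubsection{Restricted models}
When a positive definite matrix is accessed only through matrix-vector products, the order $\sqrt\kappa\log(1/\varepsilon)$ is optimal in high dimension. This is classical for deterministic algorithms \cite{NY} and now known for randomized ones \cite{DEM,Sh}; see also \cite{BHSW}. Arjevani and Shamir \cite{AS} prove the corresponding round bound for distributed quadratic problems, assuming that the iterates lie in certain linear spans. Without that assumption they treat a single round. A panel sees its entire block and may encode it in any way, so these bounds do not apply to our model.

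\subsubsection{Unrestricted protocols}
Tsitsiklis and Luo \cite{TL} initiated the study of the communication needed for convex optimization. At inverse-polynomial accuracy their lower bound is linear in $N$, and their general upper bound is quadratic, up to logarithms. Korhonen and Alistarh \cite{KA} extend near-linear lower bounds to many machines. The quadratic lower bound of Vempala, Wang and Woodruff \cite{VWW} for linear systems concerns exact solution with no bound on the condition number.

\subsection{Research Problem and Analysis}
We seek the least expected loss for given numbers of bits and rounds. The difficulty is that a proposed solution can be \emph{verified} with $O(N\log\rho)$ bits, by exchanging the rounded vectors $\m H_p\m x_p$. A stronger converse has to explain why such a short certificate takes long to find.

Our proof follows the posterior law of the channel through the protocol. It adapts the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW} from coordinates to subspaces. Related uses of this idea appear in work on pointer chasing \cite{MYZ}, and clean-up messages for Gaussian protocols appear in \cite{GSTW}. The alternating chain below is a random version of the chains in \cite{NY,AS}. The new step is to control the posterior at two scales. A fine estimate shows that what leaves the publicly known subspace does not return. A coarse estimate shows that $cN$ interactive bits extend the known part of the chain by only $O(1)$ steps.

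\section{Fronthaul Limits: Optimality Study}\label{secIII}
The main result is the following.

\begin{thm}\label{thm1}
Let $\rho\ge2$, and let $N\ge C\rho^5$ be even. Consider protocols whose online phase uses at most $B$ bits and $R$ rounds, and whose two phases together use at most $cN^2\rho^{-9/2}$ bits. Put $\tau=\min\{B/N,R\}$. The infimum $\cl L^\star$ of $\E\cl L$ over these protocols satisfies
\begin{equation}\label{eq:main}
\frac{c}{\tau+\ln\rho}+\frac c{\sqrt\rho}\le\cl L^\star\le\frac C{\tau+1}+\frac C{\sqrt\rho}.
\end{equation}
\end{thm}

A protocol that exceeds the total budget already uses more than $N\sqrt\rho$ bits. Thus \emph{every} protocol with expected loss $O(\rho^{-1/2})$ uses $\Omega(N\sqrt\rho)$ bits in total, as $\rho\to\infty$ with $N\ge C\rho^5$. This section proves the lower bound, and Section~\ref{secIV} proves the upper bound.

\subsection{The Reflection Chain}
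Write $\m P_{\cl V}$ for the orthogonal projector onto a subspace $\cl V$. Define the reflections
\[
\m Q_p\triangleq2\m P_{\mathrm{range}(\m H_p)}-\m I .
\]
They are independent and uniformly distributed on the Hermitian unitary matrices of trace zero. A panel holding $\m Q_p$ can generate $\m H_p$ from its conditional law using private randomness. We may therefore regard $\m Q_p$ as its input.

Define unit vectors $\m v_j$, $j\in\mathbb Z$, by $\m v_0=\m s$ and
\begin{equation}\label{eq:chain}
\m Q_1\m v_{2i}=\m v_{2i+1},\qquad \m Q_2\m v_{2i-1}=\m v_{2i}.
\end{equation}

A \emph{segment} of a protocol is either a run of bits of any length from one panel, or an exchange of at most $c_0N$ bits in any number of rounds. The absolute constant $c_0$ is fixed after Lemma~\ref{lem1}. The transcript must determine where each segment ends. An online phase with $B$ bits and $R$ rounds can be cut into at most $\min\{R,1+CB/N\}$ segments.

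The next theorem says that the panels advance along the chain by $O(1)$ steps per segment.

\begin{thm}\label{thm2}
Let $L\ge2$ be an integer and $0<\delta\le1/4$. Suppose that the online phase has at most $t$ segments, and that the two phases use at most $B_{\rm tot}$ bits, where
\begin{equation}\label{eq:budget}
B_{\rm tot}+N\ln(L/\delta)\le c\,\delta^4N^2/L^9 .
\end{equation}
Let panel $p$ output any vector $\m a_p\in\mathbb C^N$, and put $\ell=\lceil C(t+\ln(1/\delta))\rceil$. With probability at least $0.9$,
\begin{align}
|\m v_i^H\m v_j|&\le\frac{\delta}{2L},\quad -L\le i<j\le L,\label{eq:orth}\\
\sum_{\ell\le|j|\le L}|\m v_j^H\m a_p|^2&\le\delta^2\|\m a_p\|^2,\quad p=1,2.\label{eq:cone}
\end{align}
\end{thm}

The proof occupies the next three subsections.

\subsection{Restrictions and Regular Sources}
A \emph{restriction} $\sigma$ of a traceless reflection $\m Q$ specifies an invariant subspace $\cl V$, called its domain, and the action of $\m Q$ on $\cl V$. The unitary matrices that fix $\cl V$ pointwise act transitively, by conjugation, on the traceless reflections consistent with $\sigma$. Let $\lambda_\sigma$ be the invariant probability law.

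A query $\m u\mapsto\m Q\m u$ extends $\sigma$ to a restriction $\sigma'$ with domain $\cl V+\spn(\m u,\m Q\m u)$. If $\m Q\sim\lambda_\sigma$, its conditional law given the answer is $\lambda_{\sigma'}$, by unitary invariance. By induction the same holds for adaptive queries; compare \cite[Theorem~3.1]{DEM}.

\begin{lem}\label{lem1}
There is an absolute constant $c_*>0$ with the following property. Let $0<\theta\le1$, and let $\m Q\sim\lambda_\sigma$ with domain $\cl V$. Fix a vector $\m g\perp\cl V$ and a subspace $\cl Y$. If $\dim\cl V$ and $\dim\cl Y$ are at most $c_*\theta^2N$, then
\[
\Pr\big(\|\m P_{\cl Y}\m Q\m g\|>\theta\|\m g\|\big)\le Ce^{-c_*\theta^2N}.
\]
\end{lem}
\begin{IEEEproof}
Take $\|\m g\|=1$ and write $\m Q\m g=\alpha\m g+\sqrt{1-\alpha^2}\,\m w$. Here $\m w$ is uniform on the unit sphere orthogonal to $\cl V$ and $\m g$. The number $\alpha$ is distributed as the quadratic form of a fixed reflection of $\cl V^\perp$ at a uniform unit vector. That reflection has trace at most $\dim\cl V$ in modulus. For small $c_*$ we get $|\E\alpha|\le\theta/4$ and $\E\|\m P_{\cl Y}\m w\|\le\theta/4$. Both quantities are $2$-Lipschitz functions on a sphere of real dimension at least $N/2$. Concentration on the sphere \cite{Ver} bounds each by $\theta/2$ with the stated probability.
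\end{IEEEproof}

Set $c_0=c_*/200$. For a small absolute constant $c_1$, set
\begin{equation}\label{eq:par}
\theta=\frac{c_1\delta}{L^2},\qquad \eta=L\theta,\qquad \ln\Lambda=\frac{c_*\theta^2N}{8}.
\end{equation}
The constant $c$ in \eqref{eq:budget} is chosen last. When it is small enough, $N$ is large and $\theta^2N\ge\sqrt N$. We call a probability \emph{negligible} if it is at most $N^Ce^{-c\sqrt N}$.

A \emph{source} $(\sigma,\cl A)$ is the law $\lambda_\sigma$ conditioned on a set $\cl A$ of positive measure. Its \emph{deficiency} is $\log_\Lambda(1/\lambda_\sigma(\cl A))\ge0$.

A \emph{probe} consists of a vector $\m u$ and a matrix $\m T$. Its \emph{view} is the list
\[
(\m Q\m T)^n\m Q\m u,\qquad 0\le n<L,
\]
which is the outcome of $L$ adaptive queries. A source is \emph{regular} if, for every probe, the law of the view under the source is at most $\Lambda^2$ times its law under $\lambda_\sigma$. The view is continuous in $(\m u,\m T)$, and this inequality is preserved by weak limits. It therefore suffices to check probes with rational real and imaginary parts.

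\begin{lem}[Clean-up]\label{lem2}
Let $\m Q$ be drawn from a source. Its holder can make finitely many announcements, after each of which the conditional law of $\m Q$ is again a source, such that:
\begin{enumerate}
\item each announcement but the last adds at most $2L$ dimensions to the domain and lowers the deficiency by at least $1$;
\item the last keeps the restriction and, unless it is declared a failure, raises the deficiency by at most $1$ and leaves a regular source;
\item each announcement has conditional probability at most $1/\Lambda$ of being a failure.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let the current source be $(\sigma,\cl A)$, and put $\cl A_0=\cl A$. Given $\cl A_i$ and a rational probe, let $\cl G$ be the event that the restriction $\sigma'$ produced by its view satisfies
\begin{equation}\label{eq:heavy}
\lambda_{\sigma'}(\cl A_i)>\Lambda\,\lambda_\sigma(\cl A).
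\end{equation}
In a fixed enumeration of the rational probes, take the first for which $\lambda_\sigma(\cl G\cap\cl A_i)$ is at least half of its supremum. Call its event $\cl G_i$, and put $\cl A_{i+1}=\cl A_i\setminus\cl G_i$. These choices are measurable in the earlier data.

If $\m Q\in\cl A_i\cap\cl G_i$, announce $i$ and the view. The conditional law is the source $(\sigma',\cl A_i)$. By \eqref{eq:heavy} its deficiency is smaller by at least $1$. Start again from this source. Since deficiency is nonnegative, this happens only finitely often.

Otherwise announce that $\m Q\in\cl A_\infty\triangleq\bigcap_i\cl A_i$, and stop. The removed sets are disjoint, so the suprema above tend to zero. For any rational probe, let $\cl G_\infty$ be the event \eqref{eq:heavy} with $\cl A_\infty$ in place of $\cl A_i$. It is contained in that probe's event $\cl G$ at every stage. Hence
\[
\Lambda\,\lambda_\sigma(\cl A)\,\lambda_\sigma(\cl G_\infty)\le\lambda_\sigma(\cl G_\infty\cap\cl A_\infty)=0 .
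\]
Under $(\sigma,\cl A_\infty)$, the view has density $\lambda_{\sigma'}(\cl A_\infty)/\lambda_\sigma(\cl A_\infty)$ relative to its law under $\lambda_\sigma$. This is almost surely at most $\Lambda^2$ if $\lambda_\sigma(\cl A_\infty)\ge\lambda_\sigma(\cl A)/\Lambda$. In the opposite case declare a failure; the stop then has conditional probability below $1/\Lambda$.
\end{IEEEproof}

\subsection{The Posterior at Two Scales}
We now prepare the protocol of Theorem~\ref{thm2}. We may assume $t\le\ell\le L$, since otherwise \eqref{eq:cone} is vacuous, and \eqref{eq:orth} does not involve the protocol. Fix all shared and private randomness, and pad the online phase to exactly $t$ segments. Append two segments in which panel $p$ sends a unit vector $\hat{\m a}_p$ within distance $\theta$ of $\m a_p/\|\m a_p\|$ (any unit vector if $\m a_p=\m 0$). The total length is now at most $B'=B_{\rm tot}+CN\ln(1/\theta)$.

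After the setup phase, and after each segment, every panel that has spoken performs the clean-up of Lemma~\ref{lem2}. The announcements serve only the analysis, and the protocol ignores them. \emph{State} $n$, for $0\le n\le t+2$, consists of $\m s$ and everything sent or announced up to the end of the clean-up after segment $n$. The setup phase counts as segment $0$.

Each bit and each announcement depends on one input and the public past. Given a state, the two reflections are therefore independent, and each is drawn from a source.

A segment with transcript $\pi$ raises the sum of the two deficiencies by $\log_\Lambda(1/\Pr(\pi\mid\text{past}))$. By Kraft's inequality, the product over all segments of $2^{-|\pi|}/\Pr(\pi\mid\text{past})$ has expectation at most $1$. Except with probability $1/\Lambda$, these increases thus total at most $B'\log_\Lambda2+1$.

Call a state \emph{good} if this total has not been exceeded and no failure has occurred. Announcements cease once either happens. By Lemma~\ref{lem2}, there are at most $B'\log_\Lambda2+1+4(t+3)$ announcements. Hence all states are good except with negligible probability. At a good state both sources are regular, and their domains $\cl V_1,\cl V_2$ satisfy
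\begin{equation}\label{eq:dim}
\dim\cl V_1+\dim\cl V_2+4L\le CL\Big(\frac{B'}{\ln\Lambda}+L\Big)\le\ln\Lambda .
\end{equation}
The last inequality follows from \eqref{eq:budget} and \eqref{eq:par}.

We treat the half $j\ge0$ of the chain; the other half follows by exchanging the panels. Write $(j)=1$ for even $j$ and $(j)=2$ for odd $j$, so that $\m v_{j+1}=\m Q_{(j)}\m v_j$. The state determines the \emph{known parts} $\m K_p\triangleq\m Q_p\m P_{\cl V_p}$. It also determines the vectors
\[
\m k_0=\m s,\quad \m k_{j+1}=\m K_{(j)}\m k_j,\quad \m e_j=\m k_j-\m P_{\cl V_{(j)}}\m k_j .
\]
Thus $\m k_j$ is the part of the chain that can be followed publicly, and $\m e_j$ is the part lost at step $j$. We have
\begin{align}
\|\m e_j\|^2&=\|\m k_j\|^2-\|\m k_{j+1}\|^2,\label{eq:tele}\\
\m v_j-\m k_j&=\sum_{b=0}^{j-1}\m Q_{(j-1)}\cdots\m Q_{(b)}\m e_b.\label{eq:duh}
\end{align}
Finally, let $\m m_j$ be the conditional expectation of $\m v_j$ given the state.

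\begin{lem}[Fine estimate]\label{lem3}
Fix a good state and a subspace $\cl Z\supseteq\cl V_1+\cl V_2+\spn(\m s)$ of dimension at most $\ln\Lambda$. Except with negligible conditional probability,
\begin{equation}\label{eq:fine}
\|\m P_{\cl Z}(\m v_j-\m k_j)\|\le\eta,\qquad 0\le j\le L.
\end{equation}
Moreover, $\|\m m_j-\m k_j\|\le2\eta$ for these $j$.
\end{lem}
\begin{IEEEproof}
First let the reflections have the law $\lambda_{\sigma_1}\times\lambda_{\sigma_2}$ given by their restrictions alone. Fix $b$ with $\m e_b\ne\m 0$. Put $\m u_0=\m e_b/\|\m e_b\|\in\cl Z$, and reveal the vectors $\m u_{a+1}=\m Q_{(b+a)}\m u_a$ one at a time. Let $\cl Y_a=\cl Z+\spn(\m u_1,\dots,\m u_a)$.

Let $\cl W_a$ be the domain on which $\m Q_{(b+a)}$ is known just before $\m u_a$ is queried, and let $\m g_a$ be the component of $\m u_a$ orthogonal to $\cl W_a$. Since $\m e_b\perp\cl V_{(b)}$, we have $\|\m g_0\|=1$. For $a\ge1$ we have $\cl W_a\subseteq\cl Y_{a-1}$, so $\|\m g_a\|\ge\mathrm{dist}(\m u_a,\cl Y_{a-1})$.

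The vector $\m u_{a+1}-\m Q_{(b+a)}\m g_a$ lies in $\cl W_a\subseteq\cl Y_a$. By Lemma~\ref{lem1}, except with probability $C\Lambda^{-8}$,
\[
\mathrm{dist}(\m u_{a+1},\cl Y_a)^2\ge(1-\theta^2)\|\m g_a\|^2 .
\]
Induction gives $\mathrm{dist}(\m u_a,\cl Y_{a-1})^2\ge1-a\theta^2$. As $\m u_a$ is a unit vector,
\begin{equation}\label{eq:escape}
\|\m P_{\cl Z}\m u_a\|\le\sqrt a\,\theta,\qquad 1\le a\le2L.
\end{equation}
By \eqref{eq:tele}, $\sum_{b<L}\|\m e_b\|\le\sqrt L$. Thus \eqref{eq:duh} gives \eqref{eq:fine}, except with probability $CL^2\Lambda^{-8}$.

Now return to the actual sources. Given the state, the event \eqref{eq:fine} depends only on $\m v_1,\dots,\m v_L$. For fixed $\m Q_2$, these are determined by the view of the probe $(\m s,\m Q_2)$ on $\m Q_1$. For fixed $\m Q_1$, they are determined by the view of the probe $(\m Q_1\m s,\m Q_1)$ on $\m Q_2$. Replacing the two laws one after the other and using regularity, we bound the failure probability by $CL^2\Lambda^{-4}$, which is negligible.

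For the last claim, take $\cl Z=\cl V_1+\cl V_2+\spn(\m s,\m m_j)$. Then $\m m_j-\m k_j$ is the conditional expectation of $\m P_{\cl Z}(\m v_j-\m k_j)$.
\end{IEEEproof}

Next compare two consecutive states, marking the later one by a superscript $+$. Put $\cl U_p=\cl V_p^+\cap\cl V_p^\perp$ and
\[
\m D_p\triangleq\m K_p^+-\m K_p=\m P_{\cl U_p}\m Q_p\m P_{\cl U_p}.
\]

\begin{lem}[Coarse estimate]\label{lem4}
For each online segment, except with negligible probability, every alternating product of $a$ factors from $\m D_1,\m D_2$ has norm at most $2\cdot2^{-a/2}$.
\end{lem}
\begin{IEEEproof}
It suffices to prove
\begin{equation}\label{eq:half}
\|\m P_{\cl U_1}\m D_2\m P_{\cl U_1}\|\le1/2
\end{equation}
and the symmetric bound. Indeed, they apply to the factors in positions $2,4,\ldots$ below $a$, of which there are at least $a/2-1$. If at most one panel speaks, then one $\m D_p$ vanishes and \eqref{eq:half} is trivial.

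Suppose that $\m Q_2$ is drawn from its source at a good state, with known part $\m K$. Let $\cl U$ be a fixed subspace of dimension at most $\ln\Lambda$. Its unit sphere has a $1/2$-net with at most $25^{\ln\Lambda}$ points. Apply Lemma~\ref{lem1} with parameter $1/8$, and regularity, at each point. This gives
\begin{align}
&\Pr\big(\|\m P_{\cl U}(\m Q_2-\m K)\m P_{\cl U}\|>1/4\big)\nonumber\\
&\qquad\le C\,25^{\ln\Lambda}\Lambda^2e^{-c_*N/64}\le e^{-c_*N/100}.\label{eq:net}
\end{align}

Write $\m D_2=(\m Q_2-\m K_2)-(\m Q_2-\m K_2^+)$. The later state determines $\cl U_1$, so \eqref{eq:net} at that state controls the second term.

For the first term, condition on the earlier state and on $\m Q_1$. This does not change the source of $\m Q_2$. There are at most $2^{c_0N}$ possible transcripts $\pi$ of the segment in which both panels speak. For each fixed $\pi$, the subspace that the clean-up of panel $1$ would add is determined, because it does not depend on $\m Q_2$. Replace it by $\{\m 0\}$ if it is undefined or has dimension above $\ln\Lambda$. Apply \eqref{eq:net} to each of these subspaces. The union bound $2^{c_0N}e^{-c_*N/100}$ is negligible, and \eqref{eq:half} follows.
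\end{IEEEproof}

\subsection{Speed of Propagation}
\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
For $-L\le i<j\le L$, cancelling squares of reflections gives $\m v_i^H\m v_j=\m s^H\m v_l$ with $0<|l|\le2L$. Apply \eqref{eq:escape} with empty restrictions and $\cl Z=\spn(\m s)$. Since $\sqrt{2L}\,\theta\le\delta/(2L)$, we obtain \eqref{eq:orth} except with negligible probability.

\emph{One segment.} Put $\m d_j=\m k_j^+-\m k_j$. Then $\m d_0=\m 0$ and
\begin{equation}\label{eq:rec}
\m d_{j+1}=\m D_{(j)}(\m d_j+\m e_j)+\m K_{(j)}\m d_j .
\end{equation}
Apply Lemma~\ref{lem3} at both states to the same true vector $\m v_j$. With $\cl V=\cl V_{(j)}\subseteq\cl V_{(j)}^+$, it gives
\[
\|\m K_{(j)}\m d_j\|\le\|\m P_{\cl V}(\m v_j-\m k_j)\|+\|\m P_{\cl V}(\m v_j-\m k_j^+)\|\le2\eta .
\]
For negative indices, use the convention $\m k_j=\m m_j=\m s$ and $\m e_j=\m 0$. Unrolling \eqref{eq:rec} with Lemma~\ref{lem4} yields
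\[
\|\m d_j\|\le2\sum_{a\ge1}2^{-a/2}\|\m e_{j-a}\|+C\eta .
\]
Let $\nu_a=(\sqrt2-1)2^{-a/2}$, so that $\sum_{a\ge1}\nu_a=1$. By Lemma~\ref{lem3}, $\|\m m_j^+-\m m_j\|\le\|\m d_j\|+4\eta$. The Cauchy--Schwarz inequality and \eqref{eq:tele} now give, for each integer $i\le L$,
\begin{equation}\label{eq:inc}
\sum_{j=i}^L\|\m m_j^+-\m m_j\|^2\le J\sum_{a\ge1}\nu_a\|\m k_{i-a}\|^2+CL\eta^2,
\end{equation}
where $J$ is an absolute positive integer. Terms with $j\le0$ on the left vanish. Since $\|\m k_j\|$ is nonincreasing in $j$ and $\|\m k_j\|^2\le2\|\m m_j\|^2+8\eta^2$,
\begin{equation}\label{eq:mono}
J\|\m k_{i-a}\|^2\le\sum_{j=i-a-2J+1}^{i-a}\|\m m_j\|^2+8J\eta^2 .
\end{equation}
These bounds hold outside a negligible event. The left side of \eqref{eq:inc} never exceeds $4L$, so that event contributes at most $L\eta^2$ to its expectation.

\emph{All segments.} Let $S_n(i)=\sum_{j=i}^L\E\|\m m_j\|^2$, evaluated at state $n$. Each $\m m_j$ is a martingale in $n$. Hence the expectation of the left side of \eqref{eq:inc} equals $S_{n+1}(i)-S_n(i)$. The indices in \eqref{eq:mono} are all below $i$, and therefore
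\begin{equation}\label{eq:walk}
S_{n+1}(i)\le\sum_{a\ge1}\nu_aS_n(i-a-2J)+CL\eta^2 .
\end{equation}
Because the weights sum to one, the errors accumulate additively.

At state $0$ the domains are independent of $\m s$. On good states, averaging over $\m s$ gives $\E\|\m k_j\|^2\le(\ln\Lambda)/N\le\eta^2$ for $j\ge1$. Thus
\[
S_0(i)\le\max\{1-i,0\}+CL\eta^2\le C2^{-i/4}+CL\eta^2 .
\]
Let $\Gamma=\sum_a\nu_a2^{(a+2J)/4}$, which is finite. Induction in \eqref{eq:walk} gives
\[
S_n(i)\le C\,\Gamma^n2^{-i/4}+C(n+1)L\eta^2 .
\]
The constants here do not depend on $c_1$. Recall that $t\le L$ and $L\eta=c_1\delta$. If the constant in the definition of $\ell$ is large enough, then $S_{t+2}(\ell)\le Cc_1^2\delta^2$.

\emph{The outputs.} The last state determines $\hat{\m a}_1$ and $\hat{\m a}_2$, so we may include them in $\cl Z$ in Lemma~\ref{lem3}. Except with negligible probability,
\[
|\m v_j^H\m a_p|\le(\|\m k_j\|+\eta+\theta)\|\m a_p\|\le(\|\m m_j\|+4\eta)\|\m a_p\| .
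\]
For small $c_1$, Markov's inequality gives $\sum_{j=\ell}^L(\|\m m_j\|+4\eta)^2\le\delta^2/2$ with probability at least $0.98$. Adding the other half of the chain proves \eqref{eq:cone}.
\end{IEEEproof}

\subsection{The Converse for Precoding}
\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm1}]
Cut the online phase into $t\le1+C\tau$ segments. Let $\m a_p=\m H_p\m x_p$, so that $\m Q_p\m a_p=\m a_p$. For a large absolute constant $C_2$, put
\begin{align*}
L&=2\big\lceil\min\{C_2(t+\ln\rho),\,24\sqrt\rho\}\big\rceil,\\
\delta&=\min\{1/4,\ L/(24\sqrt\rho)\}.
\end{align*}
Then $\delta^4/L^9\ge c\rho^{-9/2}$ and $\ln(L/\delta)\le C\ln\rho$. Our hypotheses therefore imply \eqref{eq:budget}. With probability at least $3/4$, the bounds \eqref{eq:orth}, \eqref{eq:cone} and $\|\m H_p\|\le3$ all hold. We claim that on this event $\cl L\ge1/(16L)$, which proves the lower bound.

Suppose otherwise. Then $\|\m a_p\|^2\le9\rho\cl L\le\rho/L$. Define
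\[
\m y=\sum_{|j|\le L}(-1)^j\varphi_j\m v_j,\qquad\varphi_j=\min\{1,\,2-2|j|/L\}.
\]
By \eqref{eq:orth}, $\|\m y\|^2\le4L$ and $|\m y^H\m s|\ge3/4$.

Two chain vectors exchanged by $\m Q_p$ have the same inner product with $\m a_p$, and they enter $\m y$ with opposite signs. Their weights $\varphi_j$ differ by at most $2/L$, and differ only when both indices satisfy $L/2\le|j|\le L$. Consequently
\begin{equation}\label{eq:ya}
|\m y^H\m a_p|\le\frac3{\sqrt L}\Big(\sum_{L/2\le|j|\le L}|\m v_j^H\m a_p|^2\Big)^{1/2}.
\end{equation}
If the first term attains the minimum in $L$, then $\ell\le L/2$, and \eqref{eq:cone} bounds \eqref{eq:ya} by $3\delta\sqrt\rho/L\le1/8$. Otherwise $L\ge48\sqrt\rho$, and \eqref{eq:orth} alone bounds it by $6\sqrt\rho/L\le1/8$. In both cases $|\m y^H(\m s-\m H\m x)|\ge1/2$. Thus $\|\m s-\m H\m x\|^2\ge1/(16L)$, a contradiction.
\end{IEEEproof}

The second case does not use the protocol. Together with \eqref{eq:res}, it shows that the expected centralized RZF loss is of order $\rho^{-1/2}$.

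\section{Quantized Extragradient Approach for Attaining the Limit}\label{secIV}
The precoder combines the extragradient method \cite{Kor}, randomized rounding \cite{QSGD} and the transmission of differences \cite{DIANA}. These ingredients are known. We show that, for the loss \eqref{eq:loss}, the number of bits per user per step need not grow with the SNR.

\subsection{The Proposed Approach}
Fix a small absolute constant $\beta>0$. To quantize $\m w\in\mathbb C^N$, let $g$ be the least power of two that is at least $\max\{1,\|\m w\|\}$. Round each real and imaginary part, randomly and without bias, to an adjacent multiple of $\beta g/\sqrt N$. The error has mean zero and squared norm at most $8\beta^2(1+\|\m w\|^2)$. The resulting integer vector lies in a ball of radius $O(\sqrt N)$ in $\mathbb R^{2N}$. It is therefore described by $O(N)$ bits, and $\log_2g$ is sent with it.

Each panel first reports whether $\|\m H_p\|\le3$. If either test fails, the output is $\m x=\m 0$. Otherwise $\m G\triangleq\m H/12$ has norm at most $1/2$.

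The panels keep a public estimate of each panel's contribution to $\m G\m x$, initially zero. In a \emph{refresh}, each panel quantizes and sends the difference between its current contribution and the estimate, and this is added to the estimate. Both panels then know
\[
\hat{\m r}=\m r+\bxi,\qquad \m r\triangleq\m s-\m G\m x,
\]
where $-\bxi$ is the sum of the two latest rounding errors. In Algorithm~\ref{alg}, subscripts denote time. Each panel updates its own coordinates of $\m x$ and $\m u$, so only the refreshes use the fronthaul.

\begin{algorithm}[t]
\caption{Quantized extragradient precoding}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\m x_0=\m u_0=\m 0$;
\FOR{$n=0,\dots,t-1$}
\STATE Refresh at $\m x_n$ to obtain $\hat{\m r}_n$;
\STATE $\m x_{n+1/2}=\m x_n+\m u_n$, \ $\m u_{n+1/2}=\m u_n+\m G^H\hat{\m r}_n$;
\STATE Refresh at $\m x_{n+1/2}$ to obtain $\hat{\m r}_{n+1/2}$;
\STATE $\m x_{n+1}=\m x_n+\m u_{n+1/2}$, \ $\m u_{n+1}=\m u_n+\m G^H\hat{\m r}_{n+1/2}$;
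\ENDFOR
\RETURN $\m x=(12t)^{-1}\sum_{n<t}\m x_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Scalability}
\begin{lem}\label{lem5}
For $1\le t\le N$, Algorithm~\ref{alg} uses $O(Nt)$ bits and $O(t)$ rounds, needs no setup, and has $\E\cl L\le C(1/t+t/\rho)$.
\end{lem}
\begin{IEEEproof}
All vectors have norm at most $C^{n+1}$ at step $n$. Hence $\log_2g=O(N)$, and each refresh costs $O(N)$ bits and two rounds.

Condition on $\m s$ and on a channel that passes the tests. Put $\m z_n=(\m r_n,\m u_n)$ and
\[
\m J=\begin{bmatrix}\m 0&-\m G\\ \m G^H&\m 0\end{bmatrix},\qquad\m\Phi=\m I+\m J+\m J^2 .
\]
The iteration reads $\m z_{n+1}=\m\Phi\m z_n+\m J\bom_n$, with $\m z_0=(\m s,\m 0)$. Here $\bom_n=\m J(\bxi_n,\m 0)+(\bxi_{n+1/2},\m 0)$ is a martingale difference sequence.

The matrix $\m J$ is skew-Hermitian. At an eigenvalue $\mathrm i\zeta$ of $\m J$, the eigenvalue of $\m\Phi$ has squared modulus $1-\zeta^2+\zeta^4\le1-3\zeta^2/4$. Also $\m\Phi-\m I=\m J(\m I+\m J)$. It follows that $\|\m\Phi\|\le1$ and, for every $\bom$ and $l$,
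\begin{equation}\label{eq:phi}
\sum_{k\ge0}\|\m\Phi^k\m J\bom\|^2\le\tfrac43\|\bom\|^2,\qquad\Big\|\sum_{k<l}\m\Phi^k\m J\Big\|\le2 .
\end{equation}

Let $\Xi$ be the sum of the expected squared norms of all rounding errors. Orthogonality of martingale differences and the first bound in \eqref{eq:phi} give $\sum_{n<t}\E\|\m z_n\|^2\le t+C\Xi$.

Each vector being quantized is the change in a panel's contribution minus its previous rounding error. The successive changes in $\m x$ are $\m u_n$ and $\m G^H(\m r_n+\bxi_n)$. Therefore
\[
\Xi\le C\beta^2\Big(t+\sum_{n<t}\E\|\m z_n\|^2+\Xi\Big)\le C\beta^2(t+\Xi),
\]
with constants independent of $\beta$. For small $\beta$ we obtain $\Xi\le t$.

For $l\le t$, the eigenvalue of $\sum_{n<l}\m\Phi^n$ has squared modulus at most $\min\{t^2,4/\zeta^2\}\le5/(\zeta^2+t^{-2})$. With the second bound in \eqref{eq:phi}, this gives
\[
\E\Big\|\sum_{n<l}\m z_n\Big\|^2\le5\,\m s^H(\m G\m G^H+t^{-2}\m I)^{-1}\m s+C\Xi .
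\]
By \eqref{eq:res}, the average of the right side over $\m s$ and the accepted channels is at most $Ct$.

The residual of the output is $t^{-1}\sum_{n<t}\m r_n$, so its mean square is at most $C/t$. Moreover $\m x_l=\sum_{n<l}\big(\m u_n+\m G^H(\m r_n+\bxi_n)\big)$ has mean square at most $Ct$, and so does the output. Rejected channels have loss $1$ and probability at most $Ce^{-cN}\le C/t$.
\end{IEEEproof}

Take $t=\lfloor\min\{c\tau,\sqrt\rho\}\rfloor$, and output $\m x=\m 0$ if $t=0$. The traffic is at most $CN\sqrt\rho$, which is within the total budget when $N\ge C\rho^5$. This proves the upper bound in Theorem~\ref{thm1}.

\section{General Linear Systems and Discussion}\label{secV}

\subsection{Dependence on the Condition Number}
Theorem~\ref{thm2} also applies to distributed positive definite systems, or equivalently to minimizing the sum of two strongly convex quadratic functions.

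\begin{thm}\label{thm3}
Let $\kappa\ge C$, $0<\varepsilon\le c$, and let $N\ge C(\kappa/\varepsilon)^6$ be even. Party $p\in\{1,2\}$ holds a Hermitian $N\times N$ matrix with $\m I\preceq\m A_p\preceq\kappa\m I$, and both know $\m s$. Put $\m w_\star=(\m A_1+\m A_2)^{-1}\m s$. Suppose that on every input, with probability at least $2/3$, party $1$ outputs $\hat{\m w}$ with $\|\hat{\m w}-\m w_\star\|\le\varepsilon\|\m w_\star\|$. Then:
\begin{enumerate}
\item the protocol uses at least $cN\sqrt\kappa\ln(1/\varepsilon)$ bits;
\item if it uses at most $c(\varepsilon/\kappa)^5N^2$ bits, it uses at least $c\sqrt\kappa\ln(1/\varepsilon)$ rounds.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Take $\m A_p=\m I+(\kappa-1)(\m I+\m Q_p)/2$ and a uniform unit vector $\m s$. By \eqref{eq:chain}, $(\m Q_1+\m Q_2)\m v_j=\m v_{j-1}+\m v_{j+1}$. Substitution shows that $\m w_\star$ is a fixed positive multiple of
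\[
\m w=\sum_{j\in\mathbb Z}(-q)^{|j|}\m v_j,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Rescale $\hat{\m w}$ so that it approximates $\m w$.

Put $\delta=\varepsilon$ and $L=\lceil C\sqrt\kappa\ln(\kappa/\varepsilon)\rceil$, so that the terms of $\m w$ with $|j|>L$ have total norm at most $\varepsilon$. We have $\delta^4/L^9\ge c(\varepsilon/\kappa)^5$. A protocol violating either conclusion therefore satisfies \eqref{eq:budget}. It also has $t\le1+c'\sqrt\kappa\ln(1/\varepsilon)$ segments, where $c'$ can be made as small as we wish. For large $\kappa$, it follows that $\ell\le L/2$ and $q^\ell\ge\sqrt\varepsilon$.

With positive probability the protocol succeeds and \eqref{eq:orth} and \eqref{eq:cone} hold for $\m a_1=\hat{\m w}$. Let $\m V$ have columns $\m v_j$, and let $\m f$ have entries $(-q)^{|j|}$, for $|j|\le L$. By \eqref{eq:orth}, $\|\m V^H\m V-\m I\|\le\varepsilon$. Hence $\|\hat{\m w}\|\le C\|\m f\|$ and $\|\m V^H\hat{\m w}-\m f\|\le C\varepsilon\|\m f\|$.

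By \eqref{eq:cone}, the part of $\m f$ with $|j|\ge\ell$ then has norm at most $C\varepsilon\|\m f\|$. Since $\ell\le L/2$, this norm is at least $cq^\ell\|\m f\|\ge c\sqrt\varepsilon\|\m f\|$. For small $\varepsilon$ this is a contradiction.
\end{IEEEproof}

Part 2 recovers the round bound $\sqrt\kappa\log(1/\varepsilon)$ of \cite{AS} with a bit budget in place of the span assumption. Part 1, with constant $\varepsilon$ and $\kappa$ of order $N^{1/6}$, gives $\Omega(N^{13/12})$ bits. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$, we conclude that polynomially conditioned convex quadratic problems cannot be solved with communication near-linear in the dimension.

\subsection{Implications and Limitations}
The setup phase in Theorem~\ref{thm1} is arbitrary. It covers the construction of a rank-$1$ or rank-$K$ regularizer as in \cite{WMT}, or of any preconditioner, provided that the construction fits in the total budget. None of these changes the order of the online bits or rounds. The Schulz method does converge in logarithmically many steps, but its steps move $N\times N$ matrices between the panels, which exceeds the budget.

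For an array with more panels, the converse applies to the traffic across every cut that divides the antennas equally, since each side may be merged into one party.

The condition $N\ge C\rho^5$ is restrictive, and the constants have not been optimized. Theorem~\ref{thm1} is a large-system law and gives no numerical prediction for present array sizes. We have not shown that the law persists up to $\rho$ of order $N^2$, or that the round bound holds with a budget of $cN^2$ bits. Theorem~\ref{thm3} narrows the gap between linear and quadratic communication but does not close it.

\section{Conclusion}\label{secVI}
We have determined the fronthaul cost of precoding over a symmetric i.i.d.\ Rayleigh channel shared by two equal panels, for $N\ge C\rho^5$. An error of the same order as RZF takes $\Theta(N\sqrt\rho)$ bits. Within a total budget of $cN^2\rho^{-9/2}$ bits it also takes $\Theta(\sqrt\rho)$ rounds, whatever preprocessing is used. A quantized iteration without any preconditioner attains both orders. The underlying propagation bound also gives a lower bound of order $N\sqrt\kappa\log(1/\varepsilon)$ bits for two-party positive definite systems of dimension at least $C(\kappa/\varepsilon)^6$.

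\begin{thebibliography}{99}
\bibitem{WMT} J. Wang, Y. Ma, and R. Tafazolli, ``Symmetric rank-1 regularization for iterative inversion of ill-conditioned MIMO channels,'' arXiv:2402.15334, 2024.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Li} K. Li, R. R. Sharan, Y. Chen, T. Goldstein, J. R. Cavallaro, and C. Studer, ``Decentralized baseband processing for massive MU-MIMO systems,'' \emph{IEEE J. Emerg. Sel. Topics Circuits Syst.}, vol. 7, 2017.
\bibitem{HX} M. L. Honig and W. Xiao, ``Performance of reduced-rank linear interference suppression,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{WAX} J. Vidal Alegr\'ia, J. Vieira, and O. Edfors, ``Trade-offs in decentralized gigantic MIMO with hard-boundary constraints,'' arXiv:2606.31911, 2026.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
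\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{Sh} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, 1987.
\bibitem{KA} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
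\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{MYZ} X. Mao, G. Yang, and J. Zhang, ``Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing,'' in \emph{Proc. ITCS}, 2025.
\bibitem{GSTW} U. Girish, M. Sinha, A. Tal, and K. Wu, ``Fourier growth of communication protocols for XOR functions,'' in \emph{Proc. FOCS}, 2023.
\bibitem{Kor} G. M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekonomika i Matematicheskie Metody}, vol. 12, 1976.
\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{DIANA} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
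\end{thebibliography}

\end{document}
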